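# The Number of Prices Needed for Rate Control in Entanglement Generation Switches with Non-Overlapping Sessions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Entanglement Generation Switch (EGS) shares $R$ resources among $N$ quantum network nodes. Gauthier, Vardoyan and Wehner regulate demand at such a hub with $N+1$ prices. Their model lets a node serve several sessions at once, and they suggest forbidding this in future architectures. We show that the change has a large cost. We consider an EGS with $N\ge 2R$ in which any pair of nodes may form a session, and we allow every convex pricing scheme that is fixed before the utilities are known and charges non-negative prices. If sessions may not overlap, a scheme with no duality gap needs $\Omega(R^2/\log^2R)$ prices. When $N=O(R)$, keeping a separate price for every session is therefore optimal up to a factor $O(\log^2 N)$. If the scheme may overstate capacity by a fixed factor strictly between $1$ and $3/2$, then $\Theta(R\log N)$ prices are necessary and sufficient for large $R$. At the factor $3/2$, the original $N+1$ prices suffice. The main proof combines linear programming duality with harmonic analysis of random matchings.

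## I. Introduction

Quantum networks deliver entanglement to pairs of users, often with the help of an intermediate device such as a heralding station. The Entanglement Generation Switch (EGS) of Gauthier, Vardoyan and Wehner [1] pools these devices at one hub. Pairs of nodes, called sessions, compete for the pool, and the Rate Control Protocol (RCP) tells each session what rate to demand.

The RCP is economical. Although there may be $\binom N2$ sessions, it keeps one price for the hub and one for each node, and the dual problem in these $N+1$ variables has no duality gap. This relies on the assumption that a node can attempt entanglement with several partners in the same time slot. The discussion in [1] points out that a node with a single quantum processor may be unable to do so. It proposes that later architectures schedule only non-overlapping sessions.

Under that restriction a schedule is a matching, and the capacity region acquires constraints indexed by odd sets of nodes. Three standard responses are available. Pricing every constraint takes exponentially many prices. Pricing every session, and letting the scheduler absorb the constraints, takes $\binom N2$. Ignoring the odd sets keeps $N+1$ prices, but can overstate capacity by a factor $3/2$.

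Here we ask whether a better design can be exact with about as few prices as the RCP. Counting independent constraints does not settle the question, because a session may compute its own price as a nonlinear function of the shared ones. We show that this freedom reduces the dependence on $N$ to a logarithm. We also show that exact control still requires a number of prices that is nearly quadratic in $R$.

### A. Results Summary

All results concern an EGS with non-overlapping sessions, $N\ge2R$, and every pair of nodes a possible session. They apply to the convex price schemes of Definition II.3.

- We prove (Theorem III.1) that every exact scheme has $\Omega(R^2/\log^2R)$ prices. More generally, a scheme that overstates capacity by at most a factor $1+\varepsilon$, for $\varepsilon\le1/50$, has $\Omega(Rm/\log^2m)$ prices, where $m=\min\{R,1/\varepsilon\}$.
- We construct (Theorem III.2) an exact scheme with $O(R^5\log N)$ prices, and a scheme with factor $1+\varepsilon$ and $O(\varepsilon^{-4}R\log N)$ prices.
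- We prove (Theorem III.3) that any fixed factor below $3/2$ requires $\Omega(R\log N)$ prices when $R$ is large. This matches the second construction.

### B. Related Work

Rate control by prices goes back to Kelly, Maulloo and Tan [2] and to Low and Lapsley [3]. Utility maximization was carried over to quantum networks in [4], and a distributed primal-dual method is given in [5]. For networks whose schedules are matchings, per-link prices combined with Maximum Weight scheduling are standard [6], [7]. So is the factor $3/2$ lost by using node constraints alone [7], [8]. These works analyze particular sets of prices. We know of no earlier lower bound on the number of prices that holds for all convex schemes.

Rothvoss [9] proved that linear formulations of the matching polytope have exponential size, and Sinha [10] gave lower bounds for approximate formulations. Those results count inequalities. Our model lets the hub solve an arbitrary convex problem at no charge, and counts only the variables that couple the hub to the sessions. This number never needs to exceed $\binom N2$, so those bounds do not transfer. Like [9], our proof studies odd sets that are crossed by exactly one edge of a perfect matching.

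The closest technique is that of Indyk, Narayanan and Woodruff [11]. They bound the dimension of sketches that never underestimate, using linear programming duality followed by a trace bound on rank. We use both steps. Our main additional ingredient is a family of tests on tight odd sets, together with an estimate of their covariance (Lemma V.2). The combination of hypercontractivity with random matchings is familiar from the hidden matching problem [12].

Our constructions adapt known tools. Perfect hashing was applied to matchings of bounded size by Kaibel, Pashkovich and Theis [13]. The approximate scheme uses Count-Min sketches [14] built on expanders [15]. The volume argument behind Theorem III.3 is due to Danzer and Grünbaum [16], in the multiple-covering form used by Naszódi, Szilágyi and Weiner [17].

## II. Preliminaries

We use the time-slotted model of [1], in which a resource produces an entangled pair with probability $p_{\rm gen}$ per slot. We assume:

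- every pair of nodes may form a session, and $N\ge 2R$;
- a node uses at most one resource in each slot;
- rates are measured in units of $p_{\rm gen}$, and each session chooses its rate from $[0,1]$.

Table 1 collects the notation. The letters $c$ and $C$ denote positive absolute constants, whose values may change between occurrences.

**Table 1.** Notation.

| Identifier | Description |
|---|---|
| $U$, $N$ | the set of nodes and its size |
| $R$ | the number of resources |
| $S$ | the set of all $\binom N2$ sessions |
| $M$ | a schedule |
| $\mathcal C$ | the closed capacity region |
| $f_s$, $\lambda_s$ | the utility and the rate of session $s$ |
| $\mathcal P$, $K$ | the set of price vectors and the number of prices |
| $\pi_s$, $h$ | the price charged to session $s$, and the hub term |
| $K_\gamma(N,R)$ | the least number of prices in a $\gamma$-accurate scheme |

### A. Schedules and rates

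**Definition II.1 (Schedule, Capacity Region).** A *schedule* is a set $M\subseteq S$ of at most $R$ pairwise disjoint sessions. The *capacity region* $\mathcal C$ is the convex hull of the indicator vectors of the schedules.

We treat sessions as edges on $U$. An *odd set* is a set $X\subseteq U$ of odd size at least $3$. By Edmonds' theorem and its version for matchings of bounded size [18], $\mathcal C$ consists of the vectors $\boldsymbol\lambda\ge0$ with

$$
\sum_s\lambda_s\le R,\qquad \sum_{s\ni u}\lambda_s\le1\ \ (u\in U),\qquad \sum_{s\subset X}\lambda_s\le\frac{|X|-1}2\ \ (X\text{ odd}).\tag{1}
$$

**Definition II.2 (Utility Profile).** A *utility profile* $f$ gives each session a function $f_s$ on $[0,1]$ that is increasing and twice continuously differentiable, with $-f_s''\ge1/\alpha_s$ for some $\alpha_s>0$. These are assumptions A1 and A2 of [1]. For $\gamma\ge1$, let

$$
F_\gamma(f)=\max\Big\{\sum_sf_s(\lambda_s):\ \boldsymbol\lambda\in\gamma\,\mathcal C\cap[0,1]^S\Big\}.
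$$

### B. Price schemes

**Definition II.3 (Price Scheme).** A *price scheme with $K$ prices* consists of a non-empty convex set $\mathcal P\subseteq\mathbb R^K$, concave functions $\pi_s:\mathcal P\to[0,\infty)$ for $s\in S$, and a convex function $h:\mathcal P\to\mathbb R$. None of these depends on the utilities. The *dual function* of the scheme is

$$
D_f(\boldsymbol p)=h(\boldsymbol p)+\sum_s\ \max_{0\le\lambda\le1}\big(f_s(\lambda)-\lambda\,\pi_s(\boldsymbol p)\big).\tag{2}
$$

Session $s$ demands the rate $\lambda_s(\boldsymbol p)$ that attains its maximum in (2). The conditions on $\pi_s$ and $h$ make every term of (2) convex in $\boldsymbol p$, which is the property that gradient and subgradient price updates rely on.

**Definition II.4 (Accuracy).** A scheme is *$\gamma$-accurate* if every utility profile satisfies

$$
F_1(f)\ \le\ \inf_{\boldsymbol p\in\mathcal P}D_f(\boldsymbol p)\ \le\ F_\gamma(f).\tag{3}
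$$

It is *exact* if it is $1$-accurate. The least number of prices in a $\gamma$-accurate scheme is $K_\gamma(N,R)$.

An exact scheme is thus one with no duality gap. Three examples show the range of the definition.

1. The dual problem behind the RCP, with every node limit equal to $p_{\rm gen}$, has $\pi_{\{u,v\}}=p_c+p_u+p_v$ and $h=Rp_c+\sum_up_u$. It enforces the first two kinds of constraint in (1). These imply $\sum_{s\subset X}\lambda_s\le|X|/2\le\frac32\cdot\frac{|X|-1}2$. Hence $K_{3/2}\le N+1$.
2. Let $\pi_s=p_s\ge0$, and let $h$ be the weight of a maximum weight schedule. This is the Lagrangian dual of the constraints $\boldsymbol\lambda\le\boldsymbol\mu$ with $\boldsymbol\mu\in\mathcal C$, and it is exact. Hence $K_1\le\binom N2$.
3. A session may choose among several bundles of real or virtual resources, as in multipath routing. Then $\pi_s$ is a minimum of linear functions. The number of bundles is unrestricted.

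## III. Bounds on the Number of Prices

### A. Exact and nearly exact schemes

Our main result limits how far the second example can be compressed.

**Theorem III.1 (Cost of Exactness).** Let $N\ge2R$ and $\varepsilon\ge0$. Put $m=\min\{R,1/\varepsilon\}$, with $m=R$ if $\varepsilon=0$. If $m\ge50$, then

$$
K_{1+\varepsilon}(N,R)\ \ge\ c\,\frac{Rm}{\ln^2m}-1 .
$$

In particular, $K_1(N,R)=\Omega(R^2/\ln^2R)$. The proof is in Section V-A3.

The idea is as follows. For each odd set there is a price vector that enforces its constraint. If a schedule makes that constraint tight, then the scheduled sessions inside the set account for the whole hub term, and the one session leaving the set can be charged nothing. The price vector must therefore reveal which scheduled session leaves the set, whatever the schedule may be. We show that a single coordinate can supply only about a $\ln^2R/R^2$ share of what this requires.

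### B. Compressed schemes

**Theorem III.2 (Price Compression).** For $N\ge2R$ and $0<\varepsilon\le1$,

$$
K_1(N,R)\le C\,R^5\ln N,\qquad K_{1+\varepsilon}(N,R)\le C\,\varepsilon^{-4}R\ln N .
$$

The proof is in Section V-A4.

Both schemes keep only a linear image of the Lagrange multipliers of (1). Each session is charged the largest price that is consistent with that image. The second bound has the right order in $R$ and $N$.

**Theorem III.3 (Cost of Any Factor Below 3/2).** For every $\gamma\in[1,3/2)$ there are $c_\gamma>0$ and $R_\gamma$ such that

$$
K_\gamma(N,R)\ge c_\gamma R\ln N
$$

whenever $R\ge R_\gamma$ and $N\ge2R$. The proof is in Section V-A5.

## IV. Case Study

Consider a hub with $N=2R\ge4$, so that all nodes can be served at once. Suppose that three nodes form three sessions with equal utilities, and that no other session is active. The hub and node constraints allow each session the rate $1/2$. Any two of the sessions overlap, so their common rate cannot exceed $1/3$. The factor $3/2$ in the first example of Section II-B is therefore attained.

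Table 2 shows the cost of removing this error as $N$ grows.

**Table 2.** Number of prices for $N=2R$.

| Accuracy | Necessary | Sufficient |
|---|---|---|
| $\gamma=3/2$ | not studied here | $N+1$ |
| fixed $\gamma\in(1,3/2)$ | $\Omega(N\log N)$ | $O(N\log N)$ |
| $1\le\gamma\le1+1/R$ | $\Omega(N^2/\log^2N)$ | $N(N-1)/2$ |

Thus $3/2$ is the best fixed factor that $O(N)$ prices can achieve, and the prices of the RCP already achieve it.

The set of permitted sessions matters. If every session joins a client to a server, the session graph is bipartite and the odd-set constraints are redundant [18]. The $N+1$ prices are then exact, although there are still up to $N^2/4$ sessions.

## V. Discussion

With non-overlapping sessions between arbitrary pairs of nodes, exact convex rate control needs nearly $R^2$ prices, while a small fixed error allows $O(R\log N)$. A designer who wants a control state of near-linear size in $R$ must accept some error, restrict the sessions, or leave the class of fixed convex schemes.

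The bounds concern the dimension of the price space. They do not bound the number of messages per slot. They also do not cover methods that change the list of priced constraints in response to demand, such as cutting planes. For $\gamma>1$, accuracy is a statement about the dual value only. We have not optimized the constants, and we draw no conclusion for hubs with only a few resources.

Three gaps remain. We do not know whether the factor $\ln^2m$ in Theorem III.1 can be removed. For $N$ much larger than $R$, the power of $R$ in $K_1$ lies between $2$ and $5$. The power of $1/\varepsilon$ in $K_{1+\varepsilon}$ lies between $1$ and $4$.

### A. Proofs

#### 1) Outline

Lemma V.1 extracts from any accurate scheme a price vector for each odd set, and affine functions for each schedule. Lemma V.2 shows that a non-negative bounded function of small mean responds weakly to a random test. Together they yield a matrix of rank at most $K+1$ with a large diagonal and small typical entries, which proves Theorem III.1. We then give the two constructions. Finally, Theorem III.3 follows from Lemma V.1 and a volume argument.

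#### 2) Consequences of accuracy

**Lemma V.1.** Consider a $\gamma$-accurate scheme, and let $\gamma'>\gamma$.

(a) For all $\boldsymbol p\in\mathcal P$ and $\boldsymbol\lambda\in\mathcal C$, we have $\sum_s\lambda_s\pi_s(\boldsymbol p)\le h(\boldsymbol p)$.

(b) For every odd set $X$ there is $\boldsymbol p^X\in\mathcal P$ such that

$$
h(\boldsymbol p^X)+\sigma(X)\le\gamma'\,\frac{|X|-1}2,\qquad\text{where }\ \sigma(X):=\sum_{s\subset X}\big[1-\pi_s(\boldsymbol p^X)\big]^+ .
$$

(c) Fix these vectors. For every schedule $M$ there are affine functions $z^M_s:\mathbb R^K\to\mathbb R$, $s\in M$, such that for all odd sets $X$,

$$
z^M_s(\boldsymbol p^X)\ge\pi_s(\boldsymbol p^X),\qquad\sum_{s\in M}z^M_s(\boldsymbol p^X)\le h(\boldsymbol p^X).
$$

*Proof.* A linear utility $w_s\lambda$ with $w_s\ge0$ is the uniform limit of the admissible utilities $w_s\lambda+\delta\ln(1+\lambda)$ as $\delta\downarrow0$. All three quantities in (3) are continuous under uniform limits, so (3) holds for linear utilities too.

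For (a), take $w_s=\pi_s(\boldsymbol p)$. Then $D_f(\boldsymbol p)=h(\boldsymbol p)$, and the left inequality of (3) gives the claim. For (b), take $w_s=1$ for $s\subset X$ and $w_s=0$ otherwise, and use (1) and the right inequality of (3).

The conditions in (c) are finitely many linear inequalities in the coefficients of the $z_s^M$. Suppose that they are infeasible. By Farkas' lemma there are $a_{s,X}\ge0$ and $b_X\ge0$ with

$$
\sum_Xa_{s,X}\,(1,\boldsymbol p^X)=\sum_Xb_X\,(1,\boldsymbol p^X)\quad(s\in M),
$$

$$
\sum_{s\in M}\sum_Xa_{s,X}\,\pi_s(\boldsymbol p^X)>\sum_Xb_X\,h(\boldsymbol p^X).
$$

The common total weight is positive, so we scale it to $1$. All the weightings then have the same barycenter $\boldsymbol p\in\mathcal P$. Jensen's inequality gives $\sum_{s\in M}\pi_s(\boldsymbol p)>h(\boldsymbol p)$, contradicting (a). ∎

#### 3) Proof of Theorem III.1

Let $n\ge9$ be odd. Fix $2n$ nodes, and let $\Omega$ be the family of their $n$-element subsets. Inner products and norms on $\Omega$ refer to the uniform probability measure.

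For a perfect matching $M$ of these nodes and $e\in M$, let $T(M,e)$ consist of the sets $X\in\Omega$ for which $e$ is the only edge of $M$ with exactly one end in $X$. Such a set is made of one end of $e$ and $(n-1)/2$ of the other $n-1$ edges.

A *test* is a triple $\omega=(M,e,e')$ with distinct $e,e'\in M$. Its value on a function $z:\Omega\to\mathbb R$ is

$$
\Delta_\omega(z)=\operatorname*{avg}_{X\in T(M,e')}z(X)-\operatorname*{avg}_{X\in T(M,e)}z(X).
$$

**Lemma V.2.** If $z:\Omega\to[0,n]$ has mean $\mu\le2$, then a uniformly random test satisfies

$$
\mathbb E_\omega\,\Delta_\omega(z)^2\le C\mu\,\frac{\ln^2n}{n^2}.
$$

Encode $X$ by $x\in\{-1,1\}^{2n}$, with $x_u=1$ for $u\in X$. We use two standard facts.

- *Decomposition of the slice* [19]. For $0\le j\le n$, let $H_j$ be the span of the polynomials $\prod_{i=1}^j(x_{a_i}-x_{b_i})$ with $2j$ distinct indices. The $H_j$ are pairwise non-isomorphic irreducible representations of the symmetric group, of dimensions $d_j=\binom{2n}j-\binom{2n}{j-1}$. Restriction to $\Omega$ identifies their direct sum with $L^2(\Omega)$, and the summands are orthogonal there.
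- *Hypercontractivity* [20, Theorem 9.21]. On the uniform cube, a polynomial $g$ of degree at most $2$ satisfies $\|g\|_q\le(q-1)\|g\|_2$ for $q\ge2$.

*Proof of Lemma V.2.* Let $\nu_{M,e}$ be the density of the uniform distribution on $T(M,e)$, and put $\psi_\omega=\nu_{M,e'}-\nu_{M,e}$. Then $\Delta_\omega(z)=\langle\psi_\omega,z\rangle$.

The operator $\mathcal Kz=\mathbb E_\omega[\langle\psi_\omega,z\rangle\psi_\omega]$ is positive semidefinite and commutes with permutations of the nodes. It therefore acts on $H_j$ as a scalar $\kappa_j\ge0$. Writing $z_j$ for the component of $z$ in $H_j$,

$$
\mathbb E_\omega\,\Delta_\omega(z)^2=\sum_j\kappa_j\|z_j\|_2^2.\tag{4}
$$

*Step 1: $j=0$ and odd $j$.* Each $\psi_\omega$ has mean zero and is invariant under $x\mapsto-x$. Hence $\kappa_j=0$ for these $j$.

*Step 2: even $j$ with $2\le j\le12$.* Let $g=\prod_{i=1}^j\frac12(x_{a_i}-x_{b_i})$, and let $Z$ be the set of its $2j$ indices. Then $|g|\le1$, and

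$$
\|g\|_2^2=\prod_{i=0}^{j-1}\frac{n-i}{2(n-i)-1}\ge2^{-j}.
$$

By (4), $\kappa_j\le2^{j+2}\Pr[\Delta_\omega(g)\ne0]$. Two conditions are necessary for $\Delta_\omega(g)\ne0$.

(i) At least one of $e,e'$ meets $Z$. Otherwise a permutation exchanging $e$ and $e'$ fixes $g$ and negates $\psi_\omega$.

(ii) Each pair $\{a_i,b_i\}$ meets $e$, $e'$, or an edge of $M$ contained in $Z$. Otherwise the partners $a',b'$ of $a_i,b_i$ lie outside $Z$, and the permutation $(a_i\,b_i)(a'\,b')$ fixes $\psi_\omega$ and negates $g$.

Suppose that exactly $r$ edges of $M$ lie inside $Z$, and that exactly $\ell$ of $e,e'$ meet $Z$. This event has probability $O(n^{-r-\ell})$. Indeed, $r$ given disjoint edges lie in $M$ with probability $O(n^{-r})$, and at most $2j$ of the $n$ edges of $M$ meet $Z$.

Conditions (i) and (ii) require $\ell\ge1$ and $2r+\ell\ge j$. Since $j$ is even, $r+\ell\ge j/2+1$. Thus

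$$
\kappa_2=O(n^{-2}),\qquad\kappa_j=O(n^{-3})\quad(4\le j\le12).
$$

*Step 3: $13\le j\le n$.* Take perfect matchings $M,\tilde M$ whose union has $k$ connected components. A set in $T(M,e)\cap T(\tilde M,\tilde e)$ is determined by the membership of one node from each component, so there are at most $2^k$ such sets. Also $|\Omega|\le4^n$ and $|T(M,e)|=2\binom{n-1}{(n-1)/2}\ge2^n/n$. Therefore

$$
0\le\langle\nu_{M,e},\nu_{\tilde M,\tilde e}\rangle=\frac{|\Omega|\,|T(M,e)\cap T(\tilde M,\tilde e)|}{|T(M,e)|^2}\le n^22^k .
$$

Reveal a uniformly random $\tilde M$ edge by edge along alternating paths. When $i$ edges remain, the next one closes a component with probability $1/(2i-1)$, whatever has happened before. Hence

$$
\mathbb E\,4^k=\prod_{i=1}^n\Big(1+\frac3{2i-1}\Big)=O(n^{3/2}).
$$

For independent tests $\omega,\tilde\omega$ it follows that

$$
\sum_jd_j\kappa_j^2=\operatorname{tr}\mathcal K^2=\mathbb E\,\langle\psi_\omega,\psi_{\tilde\omega}\rangle^2=O(n^6).
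$$

For $13\le j\le n$ we have $d_j\ge\binom{2n}j/(2n+1)\ge cn^{12}$. So $\kappa_j=O(n^{-3})$, uniformly in $j$.

*Step 4: the component $z_2$.* Steps 1–3 and the bound $\|z\|_2^2\le n\mu$ turn (4) into

$$
\mathbb E_\omega\,\Delta_\omega(z)^2\le Cn^{-2}\big(\|z_2\|_2^2+\mu\big).\tag{5}
$$

On the irreducible space $H_2$, the $2$-norms of the cube and of $\Omega$ are both invariant, so they are proportional. The polynomial $\frac14(x_1-x_2)(x_3-x_4)$ has squared norm $1/4$ on the cube and at least $1/4$ on $\Omega$. So the cube norm is the smaller one.

Put $q=\ln n\ge2$. The set $\Omega$ occupies at least a $1/(2n+1)$ fraction of the cube. For $g\in H_2$, hypercontractivity therefore gives the following bound on $\Omega$:

$$
\|g\|_q\le(2n+1)^{1/q}(q-1)\|g\|_2\le Cq\|g\|_2 .
$$

Hölder's inequality now yields

$$
\|z_2\|_2^2=\langle z,z_2\rangle\le\|z\|_{q/(q-1)}\|z_2\|_q\le n^{1/q}\mu^{1-1/q}\cdot Cq\|z_2\|_2 .
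$$

Here $n^{1/q}$ is an absolute constant, and $\mu^{2-2/q}\le2\mu$ because $\mu\le2$. So $\|z_2\|_2^2\le C\mu\ln^2n$. Substituting in (5) proves the lemma. ∎

*Proof of Theorem III.1.* Let $n$ be the largest odd integer with $n\le m/4$. Then $n\ge9$ and $n\ge m/5$. Take a $(1+\varepsilon)$-accurate scheme with $K$ prices, and apply Lemma V.1 with $\gamma'=1+\frac1{3n}>1+\varepsilon$.

Choose $G=\lfloor R/n\rfloor$ disjoint groups of $2n$ nodes. Let $\Omega_1,\dots,\Omega_G$ be their families of $n$-element subsets. From now on $X$ ranges over these families, and $M$ ranges over unions of perfect matchings of the groups. Each such $M$ has $Gn\le R$ edges, so it is a schedule. Write $z_e^M(X)$ for $z_e^M(\boldsymbol p^X)$.

*The surplus $\sigma(X)$ is small.* The vector equal to $1/n$ on the pairs inside $X$ is the average of the maximum matchings of $X$, so it lies in $\mathcal C$. Lemma V.1(a) gives $h(\boldsymbol p^X)\ge\frac{n-1}2-\frac{\sigma(X)}n$. Lemma V.1(b) reads

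$$
h(\boldsymbol p^X)+\sigma(X)\le\frac{n-1}2+\frac{n-1}{6n}.\tag{6}
$$

Together these give $\sigma(X)\le1/6$.

*Each function passes its own tests.* Let $\mathcal I$ be the set of triples $\omega=(M,e,e')$ in which $e,e'\in M$ are distinct and lie in the same group. We evaluate $T(M,e)$ and $\Delta_\omega$ within that group.

If $X\in T(M,e)$, then $X$ contains $(n-1)/2$ edges of $M$, and $e$ is not one of them. By Lemma V.1(c), their functions sum to at least $\frac{n-1}2-\sigma(X)$ at $X$. All the values $z^M_s(X)$ are non-negative, so (6) gives $z_e^M(X)\le1/6$.

Exactly half of the sets $X\in T(M,e')$ contain $e$, and for these $z^M_e(X)\ge1-\sigma(X)\ge5/6$. Therefore

$$
\Delta_{(M,e,e')}(z^M_e)\ge\frac5{12}-\frac16=\frac14.\tag{7}
$$

*At least half of the functions have small mass.* Let $\mu(z)$ be the sum of the means of $z$ over $\Omega_1,\dots,\Omega_G$. By (6), $\sum_{e\in M}z_e^M(X)\le n$ for every $X$. Hence $0\le z_e^M\le n$, and

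$$
\sum_{e\in M}\mu(z^M_e)\le Gn=|M| .
$$

For $\omega=(M,e,e')$, put $z_\omega=z^M_e$ if $\mu(z_e^M)\le2$, and $z_\omega=0$ otherwise. By Markov's inequality, the first case holds for at least half of $\mathcal I$.

*The rank bound.* Define the $\mathcal I\times\mathcal I$ matrix

$$
A_{\omega,\tilde\omega}=\Delta_{\tilde\omega}(z_\omega).
$$

Each $z_\omega$ is an affine function of $\boldsymbol p^X\in\mathbb R^K$, and the tests are linear. So $\operatorname{rank}A\le K+1$. By (7), $\operatorname{tr}A\ge|\mathcal I|/8$.

A uniformly random $\tilde\omega$ is a uniformly random test in a uniformly random group. Applying Lemma V.2 in each group shows that the mean square of every row of $A$ is at most $C\ln^2n/(Gn^2)$.

Every real square matrix satisfies $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\,\|A\|_F^2$, by the Cauchy–Schwarz inequality for its singular values. Since $Gn\ge R/2$, we conclude that

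$$
K+1\ \ge\ \frac{Gn^2}{64\,C\ln^2n}\ \ge\ c\,\frac{Rm}{\ln^2m}.\qquad∎
$$

#### 4) Proof of Theorem III.2

Both schemes have the following form. Keep the hub and node constraints of (1), together with some of the odd-set constraints. Call the resulting polytope $\mathcal Q$. A multiplier vector $\boldsymbol y=(y_c,(y_u),(y_X))\ge0$ has a cost and induces session weights,

$$
\operatorname{cost}(\boldsymbol y)=Ry_c+\sum_uy_u+\sum_X\frac{|X|-1}2\,y_X,\qquad w_s(\boldsymbol y)=y_c+\sum_{u\in s}y_u+\sum_{X\supset s}y_X .
$$

Let $\Phi$ be a linear map into $\mathbb R^K$ whose coordinates include $y_c$ and $\operatorname{cost}(\boldsymbol y)$. For $\gamma_0\ge1$, define

$$
\mathcal P=\{\Phi\boldsymbol y:\boldsymbol y\ge0\},\qquad\pi_s(\boldsymbol p)=\max_{\boldsymbol y\ge0,\ \Phi\boldsymbol y=\boldsymbol p}w_s(\boldsymbol y),\qquad h(\Phi\boldsymbol y)=\gamma_0\operatorname{cost}(\boldsymbol y).
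$$

The maximum is over a compact set. The functions $\pi_s$ are non-negative and concave, and $h$ is linear.

Since $\pi_s(\Phi\boldsymbol y)\ge w_s(\boldsymbol y)$, the value $D_f(\Phi\boldsymbol y)$ is at most the ordinary Lagrangian dual function for the polytope $\gamma_0\mathcal Q$. By strong duality, the right inequality of (3) holds whenever $\gamma_0\mathcal Q\subseteq\gamma\,\mathcal C$. The left inequality holds if

$$
\sum_{s\in M}\pi_s(\boldsymbol p)\le h(\boldsymbol p)\quad\text{for all }\boldsymbol p\in\mathcal P\text{ and all schedules }M.\tag{8}
$$

To see this, substitute an optimal $\boldsymbol\lambda\in\mathcal C$ into (2). It remains to choose $\Phi$ so that (8) holds.

*The exact scheme.* Keep all odd sets, so that $\mathcal Q=\mathcal C$, and take $\gamma_0=1$. A random coloring of $U$ with $4R^2$ colors is injective on a given set of $2R$ nodes with probability at least $1/2$. By a union bound, there are $O(R\ln N)$ colorings such that every such set is colored injectively by one of them.

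For each of these colorings, let $\Phi$ record the sum of the $y_u$ in each color class. For each pair of colors, let it also record the sum of the $y_X$ over the sets $X$ that contain both colors. This takes $O(R^5\ln N)$ coordinates.

Given $M$, choose a coloring that is injective on its nodes. For $s\in M$, the price $\pi_s$ is at most $y_c$ plus the two class sums and the pair sum for the colors of $s$. The color pairs of the sessions in $M$ are disjoint. So when these bounds are added, each $y_u$ is counted at most once, and each $y_X$ at most $(|X|-1)/2$ times. This proves (8).

The approximate scheme needs a sketch with one-sided error.

**Lemma V.3.** Let $I$ be a finite set, $k\ge1$ and $0<\delta\le1$. There is a space $V\subseteq\mathbb R^I$ of dimension $O(\delta^{-2}k\ln(2|I|))$ with the following property. For every non-empty $J\subseteq I$ with $|J|\le k$, there are non-negative $g_i\in V$, $i\in J$, such that $g_i(i)=1$ and $\sum_{i\in J}g_i\le\mathbf 1_J+\delta$ pointwise.

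*Proof.* If $|I|\le4k$, take $V=\mathbb R^I$. Otherwise put $\theta=\delta/4$. By the existence of unbalanced expanders [15], there is a family of $O(\theta^{-2}k\ln|I|)$ subsets of $I$, called buckets, with two properties. Every element lies in the same number $L$ of buckets, and every $Y\subseteq I$ with $|Y|\le2k$ meets at least $(1-\theta)L|Y|$ buckets. Let $V$ be the span of their indicator functions.

Let $E$ consist of the elements outside $J$ for which more than $2\theta L$ of their buckets meet $J$. If $|E|\ge|J|$, then $J$ together with $|J|$ elements of $E$ would meet fewer than $2(1-\theta)L|J|$ buckets. So $|J\cup E|\le2k$.

By the fractional form of Hall's theorem, there are weights $t_{i,B}\ge0$, for $i\in J\cup E$ and buckets $B\ni i$, such that

$$
\sum_Bt_{i,B}=(1-\theta)L,\qquad\sum_it_{i,B}\le1 .
$$

For $i\in J$, put $g_i=\frac1{(1-\theta)L}\sum_Bt_{i,B}\mathbf 1_B$. Then $g_i(i)=1$. The sum $\sum_{i\in J}g_i$ is at most $\frac1{1-\theta}$ on $J$, at most $\frac\theta{1-\theta}$ on $E$, and at most $\frac{2\theta}{1-\theta}$ elsewhere. ∎

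*The approximate scheme.* Keep the odd sets with $|X|\le1+1/\varepsilon$. For any larger odd set, the node constraints give $\sum_{s\subset X}\lambda_s\le|X|/2\le(1+\varepsilon)\frac{|X|-1}2$. Hence $\mathcal Q\subseteq(1+\varepsilon)\mathcal C$.

Put $a_u=y_u$, $b_s=\sum_{X\supset s}y_X$ and $\beta=\sum_X\frac{|X|-1}2y_X$. Then $\|b\|_1\le(1+1/\varepsilon)\beta$, and $\sum_{s\in M}b_s\le\beta$ for every schedule $M$.

Apply Lemma V.3 with $(I,k,\delta)=(U,2R,\varepsilon)$, and again with $(S,R,\varepsilon^2)$. Let $\Phi$ record the inner products of $a$ with a basis of the first space, and of $b$ with a basis of the second. This takes $O(\varepsilon^{-4}R\ln N)$ coordinates.

Given $M$, take the functions $g_u$ for its nodes and $g_s$ for its sessions. We have $a_u\le g_u\cdot a$ and $b_s\le g_s\cdot b$, and the right sides depend only on $\Phi\boldsymbol y$. Therefore

$$
\sum_{s\in M}\pi_s(\Phi\boldsymbol y)\le Ry_c+(1+\varepsilon)\|a\|_1+\sum_{s\in M}b_s+\varepsilon^2\|b\|_1\le(1+2\varepsilon)\operatorname{cost}(\boldsymbol y).
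$$

So (8) holds with $\gamma_0=1+2\varepsilon$. As $(1+2\varepsilon)(1+\varepsilon)\le1+5\varepsilon$, the scheme is $(1+5\varepsilon)$-accurate. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎

#### 5) Proof of Theorem III.3

Put $\eta=(\frac32-\gamma)/3$ and $t=\lfloor2R/3\rfloor$. Take a $\gamma$-accurate scheme with $K$ prices, and apply Lemma V.1 with $\gamma'=\frac32-2\eta>\gamma$.

Let $Y=U$ if $N>R^2$, and otherwise let $Y$ be a set of $3t$ nodes. A *packing* is a set of $t$ disjoint triples in $Y$. Let $P$ be the convex hull of the vectors $\boldsymbol p^X$ over all triples $X\subseteq Y$. By convexity, $h\le\gamma'$ on $P$. For a packing $A$, define

$$
P_A=\frac{1-\eta}t\sum_{X\in A}\boldsymbol p^X+\eta P\ \subseteq P,\qquad\sigma_A=\frac1t\sum_{X\in A}\sigma(X).
$$

Given packings $A$ and $B$, call a non-empty set *closed* if it is a union of triples of $A$ and also a union of triples of $B$. The minimal closed sets are disjoint. Let $k(A,B)$ be their number.

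**Lemma V.4.** If $P_A\cap P_B\ne\emptyset$, then $k(A,B)\ge\eta t$.

*Proof.* Write $k=k(A,B)$. Form the multigraph of the $6t$ edges inside the triples of $A$ and of $B$. Delete two edges from each minimal closed set. Let $\lambda_s$ be one quarter of the remaining multiplicity of $s$.

We first check that $\boldsymbol\lambda\in\mathcal C$. The hub and node constraints are immediate. For an odd set $X$, the triples of $A$ contribute $|X|-d_A$ edges inside $X$. Here $d_A$ is the number of nodes of $X$ not covered by $A$, plus the number of triples of $A$ that meet $X$ in one or two nodes. Define $d_B$ in the same way.

If $d_A=0$ then $3$ divides $|X|$, and if $d_A=1$ then it does not. The same holds for $d_B$. So either $d_A+d_B\ge2$, or $X$ is closed and has lost two edges. In both cases at most $2|X|-2$ edges remain inside $X$, as (1) requires.

Now let $\boldsymbol p\in P_A\cap P_B$. For an edge $s$ of a triple $X$ in either packing, concavity and non-negativity give

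$$
\pi_s(\boldsymbol p)\ge\frac{1-\eta}t\min\{1,\pi_s(\boldsymbol p^X)\}.
$$

The minima for the three edges of $X$ sum to $3-\sigma(X)$. Hence

$$
\sum_s\lambda_s\pi_s(\boldsymbol p)\ge(1-\eta)\Big(\frac32-\frac k{2t}-\frac{\sigma_A+\sigma_B}4\Big).
$$

Convexity and Lemma V.1(b) give $h(\boldsymbol p)\le\gamma'-(1-\eta)\max\{\sigma_A,\sigma_B\}$. By Lemma V.1(a),

$$
(1-\eta)\Big(\frac32-\frac k{2t}\Big)\le\frac32-2\eta .
$$

This inequality fails if $k<\eta t$. ∎

Measure volume in the affine hull of $P$, which has dimension at most $K$. Each $P_A$ has at least an $\eta^K$ fraction of the volume of $P$. So some point lies in at least an $\eta^K$ fraction of the sets $P_A$. Fix one packing $A$ whose set contains that point, and put $r=\lceil\eta t\rceil$. For a uniformly random packing $B$, Lemma V.4 gives

$$
\eta^K\le\Pr[k(A,B)\ge r].\tag{9}
$$

*Case 1: $N>R^2$.* The event in (9) requires $B$ to cover at least $3r$ of the $3t$ nodes covered by $A$. Its probability is at most

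$$
2^{3t}(3t/N)^{3r}\le2^{3t}\big(2/\sqrt N\big)^{3r}.
$$

*Case 2: $N\le R^2$.* Now $A$ and $B$ partition $Y$, and the minimal closed sets are the connected components of their union. Explore the components one at a time, starting each from a triple of $A$. At each step, reveal the triple of $B$ through a node of the current component that no revealed triple covers. Then add to the component the triples of $A$ that it meets.

A step completes a component only if exactly three of its nodes were uncovered and they form the revealed triple. When $i$ triples of $B$ remain, this has conditional probability at most $1/\binom{3i-1}2\le i^{-2}$. A union bound over sets of $r$ steps shows that the probability in (9) is at most $2^t/(r!)^2$. In this case $2\ln t\ge\ln N-O(1)$.

In both cases the right side of (9) is at most $\exp(-\eta t\ln N+O_\gamma(t))$. Thus

$$
K\ln(1/\eta)\ge\eta t\ln N-O_\gamma(t).
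$$

Since $N\ge2R$, this proves the theorem for all sufficiently large $R$. ∎

## References

[1] S. Gauthier, G. Vardoyan and S. Wehner. A control architecture for entanglement generation switches in quantum networks. arXiv:2309.02098, 2023.

[2] F. P. Kelly, A. K. Maulloo and D. K. H. Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. *J. Oper. Res. Soc.* 49, 1998.

[3] S. H. Low and D. E. Lapsley. Optimization flow control I: basic algorithm and convergence. *IEEE/ACM Trans. Netw.* 7, 1999.

[4] G. Vardoyan and S. Wehner. Quantum network utility maximization. arXiv:2210.08135, 2022.

[5] N. K. Panigrahy et al. A framework for distributed resource allocation in quantum networks. arXiv:2510.09371, 2025.

[6] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Autom. Control* 37, 1992.

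[7] X. Lin and N. B. Shroff. The impact of imperfect scheduling on cross-layer congestion control in wireless networks. *IEEE/ACM Trans. Netw.* 14, 2006.

[8] B. Hajek and G. Sasaki. Link scheduling in polynomial time. *IEEE Trans. Inf. Theory* 34, 1988.

[9] T. Rothvoss. The matching polytope has exponential extension complexity. *J. ACM* 64, 2017.

[10] M. Sinha. Lower bounds for approximating the matching polytope. *SODA*, 2018.

[11] P. Indyk, S. Narayanan and D. P. Woodruff. Frequency estimation with one-sided error. arXiv:2111.03953, 2021.

[12] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.

[13] V. Kaibel, K. Pashkovich and D. O. Theis. Symmetry matters for sizes of extended formulations. *SIAM J. Discrete Math.* 26, 2012.

[14] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms* 55, 2005.

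[15] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff and M. J. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.

[16] L. Danzer and B. Grünbaum. Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee. *Math. Z.* 79, 1962.

[17] M. Naszódi, Z. Szilágyi and M. Weiner. Higher rank antipodality. arXiv:2307.16857, 2023.

[18] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003. Chapters 18 and 25.

[19] Y. Filmus and E. Mossel. Harmonicity and invariance on slices of the Boolean cube. *Probab. Theory Relat. Fields* 175, 2019.

[20] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
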